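# The Spearman-Brown Formula Can Be Exact for Random Test Forms Without Parallel Items

Claude

*Autonomous unpublished manuscript*

**Abstract**

An item pool is called exact if the mean reliabilities of its random test forms follow the Spearman-Brown formula at every test length, without approximation. Pools of parallel items are exact, and it is shown that the converse is false. Every Spearman-Brown curve is produced by a three-factor pool in which no two items are parallel and the item parameters have finite moments of all orders. One factor suffices if heavy tails are allowed. The converse is true for standardized items and for nearly parallel items, in any dimension. It is also true for bounded congeneric pools, apart from one exceptional case that is left open. Under the unidimensional 2-parameter logistic model, nonparallel items can follow the formula exactly over any finite range of test lengths, but their mean reliability can also decrease over that whole range.

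Keywords: reliability, Spearman-Brown, random test forms, parallel items, congeneric items, infinite divisibility.

**The Spearman-Brown Formula Can Be Exact for Random Test Forms Without Parallel Items**

According to Spearman (1910) and Brown (1910), the sum of $n$ parallel items, each with reliability $\rho$, has reliability

$$SB(\rho,n)=\frac{n\rho}{1+(n-1)\rho}.$$

When nonparallel items are drawn at random from a pool, each test form has a reliability of its own. Ellis (2023; see also Ellis & Sijtsma, 2024) proved that these reliabilities follow the formula asymptotically. For short tests he averaged the reliabilities over simulated forms, and used the formula to predict the mean at one length from the mean at another. The prediction errors were at most 0.02 in unidimensional pools, and as large as 0.12 in five-dimensional pools.

Can all these errors be zero if the items are not parallel? In other words, does the theorem of Spearman and Brown have a converse? One would expect that it does. Reliability is a nonlinear function of the item parameters, so differences between items produce biases, and these would have to cancel at infinitely many test lengths at once. This article shows that they can, and identifies conditions under which they cannot.

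The next section discusses earlier extensions of the formula. After the notation and an explicit example, the main theorem on exact pools is presented. It is followed by two converse theorems, and by a theorem on the 2-parameter logistic (2PL) model. All proofs are in the appendix.

## The Spearman-Brown Formula for Nonparallel Items

Earlier extensions are of three kinds. The first concerns coefficients of the pool as a whole. The generalizability coefficient follows the formula because the variance components are averaged before their ratio is taken (Cronbach et al., 1972; Rajaratnam et al., 1965). The same is true of the correlation between two tests that are sampled anew for each person (Zimmerman, 1976, as applied by Ellis, 2023). Ellis stressed that such identities do not determine the expected reliability of a test form.

The second kind concerns test parts with unequal effective lengths, for which loadings and error variances are proportional to the length (Angoff, 1953; Feldt, 1975; Horst, 1951). There the formula holds in terms of effective length. If the parts are sampled at random, Jensen's inequality shows that it fails in terms of the number of parts. Woodbury (1963) treated test length as the time parameter of a stochastic process. Both ideas are used below, with the difference that the process will describe item parameters instead of scores.

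The third kind is the limit theorem of Ellis (2023) and Ellis and Sijtsma (2024), which is the closest earlier work. It concerns the reliabilities of the forms themselves, but gives no identity at finite lengths. Neither an exact nonparallel pool nor a converse theorem for mean reliabilities seems to have been reported.

## Notation and General Assumptions

### Definition of Item Parameters

Each item $\omega$ has an observed score $X_\omega=T_\omega+E_\omega$ with finite variance. The errors are uncorrelated with each other and with all true scores. Write

$$\lambda_\omega=T_\omega-\mathbb E(T_\omega),\qquad e_\omega=\operatorname{var}(E_\omega)>0.$$

The $\lambda_\omega$ are regarded as vectors in a separable Hilbert space, with covariance as inner product. In a linear factor model with orthonormal factors, $\lambda_\omega$ is identified with the vector of loadings. Any distribution on $\mathbb R^d\times(0,\infty)$ therefore defines a pool with $d$ factors. The pool is *congeneric* if $d=1$.

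### Assumption of Random Selection of Items

A random form $S_n$ consists of $n$ independently drawn items, whose parameters $(\lambda_i,e_i)$ are copies of a random pair $(\lambda,e)$. The pool is *parallel* if $(\lambda,e)$ is almost surely constant. Additive constants in the scores are thus ignored.

### Definition of Mean Reliability and Exactness

With $F(\lambda,e)=\|\lambda\|^2/(\|\lambda\|^2+e)$, the reliability of the form and the mean reliability are

$$\rho(S_n)=F\Big(\sum_{i=1}^n\lambda_i,\sum_{i=1}^ne_i\Big),\qquad \bar\rho_n=\mathbb E\,\rho(S_n).$$

A pool is *exact at a set of lengths*, with parameter $\rho\in(0,1)$, if for each $n$ in the set

$$\bar\rho_n=SB(\rho,n)=\frac n{n+c},\qquad c=\frac{1-\rho}{\rho}.\tag{1}$$

It is *exact* if (1) holds for all $n\in\mathbb N$.

### Example

Generate an item of a three-factor model as follows.

1. Draw a standard exponential variable $\xi$, and let $u>0$ solve $u(u+1)=\xi$.
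2. Put $M=u^2$ with probability $(1+u)/(1+2u)$, and $M=(1+u)^2$ otherwise.
3. Draw an inverse Gaussian variable $G$ with mean and variance $M$, and independent standard normal variables $Z_1,Z_2$.
4. Give the item the loadings $(M,\sqrt G Z_1,\sqrt G Z_2)$ and the error variance $M$.

The mean reliabilities of this pool are precisely $\frac12,\frac23,\frac34,\dots$. Indeed, Lemma 2 in the appendix, with $\beta=1$ and $\eta=0$, shows that forms with $M_1+\dots+M_n=t$ have mean reliability $\mathbb E[t/(t+M_0)]$, where $M_0$ is another copy of $M$. By symmetry,

$$\bar\rho_n=\mathbb E\,\frac{M_1+\dots+M_n}{M_0+M_1+\dots+M_n}=\frac n{n+1}.$$

## Theorem on Exact Pools of Nonparallel Items

The value $\rho=1/2$ in the example is not special.

**Theorem 1.** *For every $\rho\in(0,1)$ there are pools of each of the following kinds such that $\bar\rho_n=SB(\rho,n)$ for all $n\in\mathbb N$, while two randomly drawn items are parallel with probability 0:*

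*(a) a three-factor pool with $\mathbb E\exp\{\theta(\|\lambda\|+e)\}<\infty$ for some $\theta>0$;*

*(b) a congeneric pool with positive loadings.*

The construction starts from an *additive family*. This is a family of random pairs $(\Lambda_t,V_t)$, $t>0$, such that the sum of independent copies with indices $s$ and $t$ has the distribution with index $s+t$. One may think of the loadings and error variance of a random test of effective length $t$. The family is chosen such that

$$\mathbb E\,F(\Lambda_t,V_t)=\mathbb E\,\frac t{t+A}\quad\text{for all }t>0,\tag{2}$$

for some positive random variable $A$. The right side is a mixture of Spearman-Brown curves. If $A$ is infinitely divisible, the mixing can be undone by giving the items suitable random effective lengths. The difficulty is to obtain (2), infinite divisibility, and finite moments together.

The pools in (a) satisfy all the moment assumptions of Ellis (2023), and all their forward and backward prediction errors are zero. Thus multidimensionality need not lead to overprediction. In the pools constructed for (b), the item parameters have infinite means.

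## Theorems on Pools in Which Exactness Implies Parallel Items

The items in Theorem 1 differ widely, and they differ in variance. Neither feature can be removed.

**Theorem 2.** *The following statements hold in any dimension.*

*(a) If all items have the same observed-score variance, then $\bar\rho_n\le SB(\bar\rho_1,n)$. Equality for one $n\ge2$ implies that the pool is parallel.*

*(b) Given $\lambda_0\ne0$, $e_0>0$, and three distinct lengths, there is a $\delta>0$ with this property: every pool with $\|\lambda-\lambda_0\|+|e-e_0|\le\delta$ that is exact at these lengths is parallel. The statement is false for two lengths.*

Part (a) is an elementary convexity argument. Part (b) rests on two biases of opposite sign that depend differently on $n$. The next theorem allows large differences between the items.

**Theorem 3.** *Consider a congeneric pool with loadings in a compact subinterval of $(0,\infty)$ and bounded error variances. Suppose that it is exact at infinitely many lengths, with parameter $\rho$. Then the pool is parallel, provided that at least one of the following conditions holds:*

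*(i) $\rho$ is irrational;*

*(ii) the entire function $s\mapsto\mathbb E(\lambda e^{-s\lambda})$ has no multiple zero.*

Condition (ii) is mild. Suppose that the loadings take finitely many values $l_k$, with probabilities proportional to $p_k$. A multiple zero requires $-p_1l_1$ to be one of the countably many critical values of $\sum_{k\ge2}p_kl_ke^{-s(l_k-l_1)}$. Hence (ii) holds for almost all choices of the probabilities, and it always holds if there are two values. By Theorem 1(b), the bounds on the parameters cannot simply be omitted.

The proof converts exactness into an identity for the Laplace transform of the loadings, and then follows this identity into the complex plane.

## Theorem on Unidimensional 2PL Pools

Now consider binary items with

$$T_\omega=P(X_\omega=1\mid\Theta)=\frac1{1+\exp(-1.7a_\omega(\Theta-b_\omega))},\qquad a_\omega>0,$$

where $\Theta$ is a single standard normal variable. This is the model for which Ellis (2023) found the formula to be nearly exact.

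**Theorem 4.** *Let $h:(0,1)\to(0,1)$ be continuous and let $N\in\mathbb N$. There is a unidimensional 2PL pool, with no two items parallel, such that*

$$\bar\rho_n=\int_0^1h(x)\,nx^{n-1}\,dx\qquad(n=1,\dots,N).$$

The choice $h(x)=x^c$ gives $n/(n+c)$. Therefore no finite number of lengths suffices for a general converse, even in this model. The choice $h(x)=1-x$ gives $\bar\rho_n=1/(n+1)$, so that every added item lowers the mean reliability until length $N$.

## Discussion

The question was whether the Spearman-Brown formula for mean reliabilities characterizes parallel items. It does not. A test maker who knows the mean reliability at every length, and finds a perfect Spearman-Brown curve, cannot even conclude that the pool is unidimensional. Conversely, unidimensionality under the 2PL model does not ensure that the formula is approximately right. The pools in Theorem 4 have extremely unequal item variances, so they do not contradict the simulations of Ellis (2023). They show that a theoretical justification of those simulations must restrict the item parameters as well as the dimension.

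The classification of exact pools is not complete. Theorem 3 leaves open the case in which $\rho$ is rational and (ii) fails as well. It is also not decided here whether a nonparallel pool can be exact at all lengths if its items are binary, or if it is congeneric with finite moments.

# Appendix

Each theorem is proved after the lemmas that it needs. A hat denotes a Laplace transform, $*$ denotes convolution on $[0,\infty)$, and CM means completely monotone. The following known facts are used.

- **(F1)** A positive variable with Laplace transform $\varphi$ is infinitely divisible if and only if $-\varphi'/\varphi$ is CM. Every positive power of $\varphi$ is then the Laplace transform of a probability distribution (Feller, 1971, XIII.7).
- **(F2)** A distribution with a CM density is infinitely divisible (the Goldie-Steutel theorem; Steutel & van Harn, 2004).
- **(F3)** Let $f\ne0$ be the Laplace transform of an integrable CM function. Then $1/(xf(x))=\alpha+\int_{[0,\infty)}(x+y)^{-1}\sigma(dy)$ with $\alpha\ge0$ and $\sigma\ge0$. Also $-f'(x)/f(x)=\int_0^\infty(x+y)^{-2}\chi(y)\,dy$ with $0\le\chi\le1$ (Schilling et al., 2012, Chapters 6–7).
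- **(F4)** Suppose that an entire function $R\not\equiv0$ is a quotient of bounded holomorphic functions in the right half-plane, and also in the left half-plane. Then $R$ has exponential type $\limsup_{s\to\pm\infty}|s|^{-1}\log|R(s)|$ (Krein's theorem; Rosenblum & Rovnyak, 1994, Chapter 6).

**Lemma 1.** *Let an additive family satisfy (2). Let $M$ be independent of it, with $\mathbb Ee^{-xM}=(\mathbb Ee^{-xA})^{1/c}$. Then the pool $(\lambda,e)=(\Lambda_M,V_M)$ has $\bar\rho_n=n/(n+c)$ for all $n$.*

**Proof of Lemma 1.** Put $\varphi(x)=\mathbb Ee^{-xM}$. Since $A>0$, we have $\varphi(\infty)=0$ and $M>0$. By additivity, the summed parameters of $n$ items are distributed as $(\Lambda_L,V_L)$, where $L=M_1+\dots+M_n$. With $A$ independent of $L$,

$$\bar\rho_n=\mathbb E\frac L{L+A}=\int_0^\infty\mathbb E(Le^{-xL})\,\mathbb E(e^{-xA})\,dx=-n\int_0^\infty\varphi'\varphi^{n-1+c}\,dx=\frac n{n+c}.\qquad\blacksquare$$

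Let $G_t$ have the inverse Gaussian density $t(2\pi u^3)^{-1/2}\exp(-(u-t)^2/2u)$. Put $Y_t=\sqrt{G_t}(Z_1,Z_2)$, with independent standard normal $Z_1,Z_2$. This is the normal inverse Gaussian family (Barndorff-Nielsen, 1997). It is additive, because its characteristic function is $\exp\{t-t(1+\|\xi\|^2)^{1/2}\}$.

**Lemma 2.** *Let $\beta>0$ and $0\le\eta<1$ satisfy $a_*:=\beta/(1-\eta)\ge1$. The additive family*

$$\Lambda_t=(\sqrt{1-\eta}\;t,\;Y_t)\in\mathbb R^3,\qquad V_t=\beta t$$

*satisfies (2), where $A$ has the density*

$$g(a)=\frac{\beta e^{-a}}{2(\beta+\eta a)}\Big[\Big(1+\frac1r\Big)e^{-r}+\Big(1-\frac1r\Big)e^{r}\,1_{\{a>a_*\}}\Big],\qquad r=r(a)=\sqrt{\beta a+\eta a^2}.$$

**Proof of Lemma 2.** Put $H_t=(t^2+\|Y_t\|^2)^{1/2}$. For $z\ge t$,

$$P(H_t>z)=\mathbb E\exp\Big(-\frac{z^2-t^2}{2G_t}\Big)=\frac tz\,e^{t-z},$$

since the integrand is $(t/z)e^{t-z}$ times the density of $G_z$. Thus $H_t$ has density $t(1+z)z^{-2}e^{t-z}$ on $(t,\infty)$.

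When $H_t=z=t+x$, the reliability is $F=(z^2-\eta t^2)/Q$, where

$$Q=Q(t,x)=(t+x)^2-\eta t^2+\beta t.$$

It satisfies $(\beta-\eta t)F=\beta z^2/Q-\eta t$. Hence $f(t):=\mathbb EF(\Lambda_t,V_t)$ satisfies

$$(\beta-\eta t)\frac{f(t)}t=\beta I(t)-\eta,\qquad I(t):=\int_0^\infty e^{-x}\,\frac{1+t+x}{Q(t,x)}\,dx.\tag{3}$$

We have $Q(-a,x)=0$ if and only if $x=a\pm r(a)$. The function $a+r(a)$ increases from 0 to $\infty$ on $(0,\infty)$, and $a-r(a)$ does so on $(a_*,\infty)$. Let $a_1(x)$ and $a_2(x)$ be their inverses, and put $r_i=r(a_i)$. The roots of the quadratic $Q(\cdot,x)$ are $-a_1$ and $-a_2$.

Differentiating $Q(-a_i(x),x)=0$ gives $1/\partial_tQ=a_i'/(2(x-a_i))$ at these roots. The partial fraction expansion in $t$ is therefore

$$\frac{1+t+x}{Q(t,x)}=\frac{1+r_1}{2r_1}\,\frac{a_1'(x)}{t+a_1}+\frac{r_2-1}{2r_2}\,\frac{a_2'(x)}{t+a_2}.$$

Substituting $a=a_i(x)$ in the two terms yields

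$$\beta I(t)=\int_0^\infty\frac{(\beta+\eta a)g(a)}{t+a}\,da.$$

If $\eta=0$, then (3) gives $f(t)/t=\int g(a)(t+a)^{-1}da$ directly. If $\eta>0$, then (3) at $t=\beta/\eta$ gives $\eta=\beta I(\beta/\eta)$. Inserting this in the right side of (3) and dividing by $\beta-\eta t$ gives the same formula, which extends to $t=\beta/\eta$ by continuity.

Finally, $g\ge0$ because $r(a_*)=a_*\ge1$. Since $f(t)\to1$ as $t\to\infty$, monotone convergence gives $\int g=1$. ∎

**Lemma 3.** *The parameters $\beta$ and $\eta$ in Lemma 2 can be chosen such that $A$ is infinitely divisible.*

**Proof of Lemma 3.** For $0<b\le1$ and $\ell\ge1$, take $\eta=\ell/(\ell+b)$ and $\beta=b\sqrt\eta$. Then $a_*=\ell/\sqrt\eta\ge1$. The density of $\sqrt\eta A$ is proportional to $\exp\{-(\eta^{-1/2}-1)a\}\,\gamma(a)$, where $\gamma=\gamma_1+\gamma_2$ and, now with $r=\sqrt{a(a+b)}$,

$$\gamma_1(a)=\frac{(1+1/r)e^{-r-a}}{a+b},\qquad\gamma_2(a)=\frac{(1-1/r)e^{r-a}}{a+b}\,1_{\{a>\ell\}}.$$

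By (F1) it suffices to show that $-\hat\gamma'/\hat\gamma$ is CM on $(0,\infty)$.

By Fatou's lemma, $m:=\int\gamma_1\to\infty$ as $b\to0$. Fix $b$ such that $m\ge96$. Below, $C$ denotes constants that depend only on $b$, and $\ell$ will be taken large.

*Step 1: The function $\gamma_1$.* The representation

$$r-a=\frac1\pi\int_0^b\frac a{a+y}\sqrt{\frac{b-y}y}\,dy$$

shows that $r-a$ has a CM derivative, so $e^{-(r-a)}$ is CM. Since $1/r$ and $1/(a+b)$ are CM too, so is $e^{2a}\gamma_1(a)$.

Apply (F3) to $\hat\gamma_1$. This function is analytic and positive on $(-2,\infty)$, so by Stieltjes inversion $\sigma$ and $\chi$ vanish on $(0,2)$. Moreover $\sigma(\{0\})=1/m$, and $\alpha=1/\gamma_1(0+)=0$. Consequently

$$-\frac{\hat\gamma_1'}{\hat\gamma_1}=\hat k,\qquad k(a)=a\int_2^\infty e^{-ay}\chi(y)\,dy\in[0,e^{-2a}],$$

$$\frac1{x\hat\gamma_1}=\hat v_1,\qquad v_1=\frac1m+q,\qquad q(a)=\int_{[2,\infty)}e^{-ay}\sigma(dy).$$

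Since $v_1$ decreases and $v_1*\gamma_1=1$, we have $q(a)\le1/\int_0^a\gamma_1\le Ca^{-1/2}$ for $a\le1$. Thus $q(a)\le Ca^{-1/2}e^{-3a/2}$ for all $a>0$. It follows that

$$\int_0^\infty e^aq(a)\,da\le C,\qquad(q*q)(a)+(k*q)(a)\le Ce^{-a}.\tag{4}$$

*Step 2: The function $\gamma_2$.* On $(\ell,\infty)$, the function $a\gamma_2(a)$ is a product of positive increasing factors, and it is bounded by $e^{b/2}<2$. Also $(\log\gamma_2)'=-1/a+O(a^{-2})$, so $\gamma_2$ decreases there if $\ell$ is large. With $J=\gamma_2(\ell+)\le2/\ell$, integration by parts gives

$$x\hat\gamma_2=Je^{-\ell x}-\hat\nu,\qquad-x\hat\gamma_2'=\ell Je^{-\ell x}+\hat p,\tag{5}$$

for nonnegative functions $\nu$ and $p$.

*Step 3: A delay equation.* Define $v$ recursively by $v=v_1$ on $(0,\ell]$ and

$$v(a)=v_1(a)-J\,(v_1*v)(a-\ell)\qquad(a>\ell).$$

We claim that, for large $\ell$,

$$v\ge0\qquad\text{and}\qquad k*v\le\ell v.\tag{6}$$

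The underlying idea, that weak delayed feedback causes no oscillation, is familiar from delay differential equations (Győri & Ladas, 1991).

Write $v=q+w/m$. Then $w=1$ on $[0,\ell]$, and for $s\ge0$,

$$w(s+\ell)=1-\frac Jm\int_0^sw-J\int_0^sq-mJ(q*q)(s)-J(q*w)(s).\tag{7}$$

Put $w_j=w(j\ell)$. We show by induction that

$$w_j>0\quad\text{and}\quad|w(a)-w_j|\le w_j/2\quad\text{for }j\ell\le a\le(j+1)\ell.\tag{8}$$

This is clear for $j=0$. If it holds for all indices below $j$, then chaining these inequalities gives

$$0<w(y)\le6\cdot2^{(a-y)/\ell}\,w(a)\qquad(0\le y\le a\le j\ell).\tag{9}$$

For $(j-1)\ell\le s\le j\ell$ and $y\le s$, we obtain $w(y)\le12e^{s-y}w_j$. In particular, $w(s)\le12w_j$ and $e^{-s}\le12w_j$.

Now subtract (7) at $(j-1)\ell$ from (7) at $s$. The first integral contributes at most $12J\ell w_j/m\le w_j/4$. By (4), the other three terms contribute at most $CJw_j\le2Cw_j/\ell$ in absolute value. This is at most $w_j/4$ for large $\ell$, independently of $j$. Thus (8) and (9) hold for all $j$.

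It follows that $v\ge w/m>0$. By (4) and (9),

$$(k*v)(a)\le Ce^{-a}+\frac{6w(a)}m\int_0^ae^{-(a-y)}dy\le Cw(a)\le Cv(a).$$

Taking $\ell\ge C$ proves (6).

*Step 4: Conclusion.* Since $0\le v\le v_1$, the transform $\hat v$ exists for $x>0$, and $1/\hat v=x\hat\gamma_1+Je^{-\ell x}$. By (5), $x\hat\gamma=1/\hat v-\hat\nu$. This is positive, so $\hat v\hat\nu<1$. Using (5) again,

$$-\frac{\hat\gamma'}{\hat\gamma}=\hat k+\frac{-x\hat\gamma_2'-\hat k\,x\hat\gamma_2}{x\hat\gamma}=\hat k+\Big[Je^{-\ell x}(\ell\hat v-\hat k\hat v)+\hat v\hat p+\hat v\hat k\hat\nu\Big]\sum_{j\ge0}(\hat v\hat\nu)^j.$$

By (6), the right side is the Laplace transform of a nonnegative measure. Hence it is CM. ∎

**Proof of Theorem 1.** Let $c=(1-\rho)/\rho$.

(a) Take the family of Lemma 2 with the parameters of Lemma 3. By (F1) the variable $M$ of Lemma 1 exists, and the resulting pool satisfies (1).

The density $g$ decays exponentially. Therefore the Laplace transform of $A$ is analytic at 0, and so is that of $M$. Hence $M$ has an exponential moment. The two coordinates of $Y_M$ have exponential moments too, because

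$$\mathbb E\exp(\theta Y_{M,i})=\mathbb E\exp\{M(1-\sqrt{1-\theta^2})\}<\infty$$

for small $|\theta|$. Since $Y_M$ has a density, two items almost surely have different loadings.

(b) Let $\Lambda_t$ and $V_t$ be independent positive stable families with indices $1/2$ and $1/3$. Normalize so that $\Lambda_1=Z^{-2}$, with $Z$ standard normal. The pair $(\Lambda_t,V_t)$ is distributed as $(t^2\Lambda_1,t^3V_1)$. Therefore (2) holds with $A=V_1Z^4$.

The density of $Z^4$ is proportional to $a^{-3/4}e^{-\sqrt a/2}$, which is CM. The density of $A$ is a scale mixture of it, and is therefore CM as well. Now (F2), (F1), and Lemma 1 apply. The loadings are positive and have a continuous distribution. ∎

**Proof of Theorem 2.** Bars over item parameters denote averages over the $n$ items of a form.

(a) Let the common variance be 1, and let $U$ be the average of the $\|\lambda_i\|^2$. Then $\mathbb EU=\bar\rho_1$ and $\|\bar\lambda\|^2\le U<1$. Hence

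$$\rho(S_n)=\frac{n\|\bar\lambda\|^2}{n\|\bar\lambda\|^2+1-U}\le SB(U,n),$$

with equality only if $\lambda_1=\dots=\lambda_n$. Concavity of $SB(\cdot,n)$ gives the asserted inequality. Equality for some $n\ge2$ forces $\lambda$ to be constant, and then $e=1-\|\lambda\|^2$ is constant too.

(b) Put $\mu=\mathbb E\lambda$ and $c_0=\mathbb Ee/\|\mu\|^2$. Write

$$\lambda=(1+x)\mu+\|\mu\|\,y,\quad y\perp\mu,\qquad e=(1+z)\,\mathbb Ee.$$

The variables $x,y,z$ have mean zero and size $O(\delta)$. Define

$$\sigma^2=\mathbb E(x^2+\|y\|^2+z^2),\qquad K_1=\mathbb E\{(x-z)^2+\|y\|^2\},\qquad K_2=\mathbb E(2x-z)^2.$$

We have $\rho(S_n)=1-c_0/(n+c_0+nD)$, where

$$D=\frac{(1+\bar x)^2+\|\bar y\|^2}{1+\bar z}-1=(2\bar x-\bar z)+(\bar x-\bar z)^2+\|\bar y\|^2+\text{terms of order at least 3}.$$

Up to errors $O(\delta\sigma^2)$, it follows that $\mathbb ED=K_1/n$ and $\mathbb ED^2=K_2/n$. Define $c_n$ by $\bar\rho_n=n/(n+c_n)$. For each fixed $n$, Taylor expansion gives

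$$\frac{c_n}{c_0}=1-\frac{K_1}n+\frac{K_2}{n+c_0}+O(\delta\sigma^2).\tag{10}$$

The functions $1$, $1/n$, and $1/(n+c_0)$ are linearly independent on any three lengths, uniformly for $c_0$ near $e_0/\|\lambda_0\|^2$. If $c_n$ has the same value at the three lengths, then (10) gives $K_1+K_2=O(\delta\sigma^2)$. On the other hand, $K_1+K_2\ge\sigma^2/7$, because $5x^2-6xz+2z^2\ge(x^2+z^2)/7$. For small $\delta$ this forces $\sigma=0$.

For two lengths $n<n'$, take $y=0$ and $(x,z)=\pm\epsilon(1,\theta)$ with equal probabilities. For small $\epsilon$, (10) shows that $c_n-c_{n'}$ is positive at $\theta=1$ and negative at $\theta=2$. It vanishes for some intermediate $\theta$, and that pool is not parallel. ∎

For the pool in Theorem 3, define the entire functions

$$\Phi(s,w)=\mathbb E\exp(-s\lambda-we),\qquad\phi(s)=\Phi(s,0).$$

The set $\mathcal U=\{s\in\mathbb C:\phi'(s)\ne0\}$ is connected and contains 0. For $s\in\mathcal U$, let $Z(s,w)$ be the local holomorphic solution of $\Phi(Z,w)=\phi(s)$ with $Z(s,0)=s$. Put

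$$B(s)=1+\sum_{j\ge1}B_j(s),\qquad B_j(s)=\frac1{(2j)!}\,\partial_w^jZ(s,w)^{2j}\Big|_{w=0}.$$

Cauchy's estimate gives $|B_j|\le C^jj!/(2j)!$ locally uniformly. Hence $B$ is a single-valued holomorphic function on $\mathcal U$. Since $Z(0,0)=0$, we also have $B_j(s)=O(s^j)$ at 0.

**Lemma 4.** *Under the boundedness assumptions of Theorem 3, suppose that (1) holds for infinitely many $n$. Then $B=\phi^c$ near 0. Consequently $\phi B'=c\phi'B$ and $|B|=|\phi|^c$ throughout $\mathcal U$.*

**Proof of Lemma 4.** Put $L=\sum\lambda_i$ and $V=\sum e_i$. Since $V/L^2\le C/n$, for each $N$ we have

$$\bar\rho_n=1+\sum_{j=1}^NI_j+O(n^{-N-1}),\qquad I_j:=\mathbb E(-V/L^2)^j.$$

The usual integral for negative moments (Cressie et al., 1981) gives

$$I_j=\int_0^\infty\frac{s^{2j-1}}{(2j-1)!}\,\partial_w^j\Phi(s,w)^n\Big|_{w=0}\,ds.$$

Let $\Sigma(x,w)$ solve $\Phi(\Sigma,w)=e^{-x}$ near the origin, and put $s(x)=\Sigma(x,0)$. Then $Z(s(x),w)=\Sigma(x,w)$. For a small fixed $x_1>0$, the substitution $s=\Sigma(x,w)$ gives

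$$\int_0^{x_1}e^{-nx}\frac d{dx}B_j(s(x))\,dx=\partial_w^j\int_{\Sigma(0,w)}^{\Sigma(x_1,w)}\frac{s^{2j-1}}{(2j-1)!}\,\Phi(s,w)^n\,ds\;\Big|_{w=0}.$$

The right side differs from $I_j$ by an amount that is exponentially small in $n$, for three reasons:

- Replacing the lower limit by 0 changes the integral by $O(w^{2j})$, which does not affect the derivative.
- Replacing the upper limit by $s(x_1)$ causes an exponentially small change, by Cauchy's estimate and $|\Phi|<1$ near $(s(x_1),0)$.
- The part of $I_j$ beyond $s(x_1)$ is exponentially small, because $\lambda$ is bounded away from 0.

Since $\sum_{j>N}B_j(s(x))=O(x^{N+1})$, we obtain

$$\bar\rho_n-\frac n{n+c}=\int_0^{x_1}e^{-nx}\frac d{dx}\big[B(s(x))-e^{-cx}\big]\,dx+O(n^{-N-1})$$

for every $N$. The bracket vanishes at 0. If its first nonzero Taylor term were $\alpha x^k$, the integral would be asymptotic to $\alpha k!\,n^{-k}$. This contradicts the hypothesis. Hence $B=e^{-cx}=\phi^c$ near 0, and the other statements follow by analytic continuation. ∎

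**Lemma 5.** *Under the assumptions of Lemma 4, $\partial_w\Phi(s_0,0)=0$ at every simple zero $s_0$ of $\phi'$.*

**Proof of Lemma 5.** Note that $s_0\ne0$. For $s\in\mathcal U$ near $s_0$, parametrize the curve $\Phi(Z,w)=\phi(s)$ near $(s,0)$ by $W=w/Z^2$, and write $Z=Z_s(W)$. Then $dw/w=dW/W+2\,d\log Z$. With $[W^j]$ denoting a Taylor coefficient,

$$B_j(s)=\frac{j!}{(2j)!}\operatorname{Res}_{W=0}\Big(W^{-j}\frac{dw}w\Big)=\frac{j!}{(2j-1)!}\,[W^j]\log Z_s(W).\tag{11}$$

Suppose that $\partial_w\Phi(s_0,0)\ne0$. By the holomorphic Morse lemma with a parameter, there are local coordinates $(u,W)$ at $(s_0,0)$ in which

$$\Phi(Z,WZ^2)=a(W)+u^2,\qquad a'(0)=s_0^2\,\partial_w\Phi(s_0,0)\ne0.$$

For small $\zeta>0$, the level $a(\zeta)$ has two branches $u=\pm\sqrt{a(\zeta)-a(W)}$. They meet $W=0$ at points $s_\pm\in\mathcal U$, which tend to $s_0$ as $\zeta\to0$. Taking the odd part of $\log Z$ in $u$ gives

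$$\log Z_{s_+}(W)-\log Z_{s_-}(W)=\sum_{i\ge0}C_i(\zeta)(\zeta-W)^{i+1/2},$$

where $\sum_iC_i(\zeta)y^i$ is holomorphic near $(\zeta,y)=(0,0)$ and $C_0(0)\ne0$. In particular, $|C_i(\zeta)|\le C^{i+1}$.

For all $j\ge1$,

$$\left|\binom{i+1/2}j\Big/\binom{1/2}j\right|=\prod_{k=1}^i\frac{k+1/2}{|k+1/2-j|}\le6^i,$$

because the $k$-th smallest denominator is at least $k/4$. The coefficient of $W^j$ in the difference of logarithms is therefore

$$-\left|\binom{1/2}j\right|\zeta^{1/2-j}\,\big(C_0(0)+O(\zeta)\big),$$

uniformly in $j\ge1$. These coefficients have asymptotically the same argument, so they cannot cancel when summed with the positive weights in (11). Thus $|B(s_+)-B(s_-)|\to\infty$ as $\zeta\to0$. This contradicts $|B|=|\phi|^c$. ∎

**Proof of Theorem 3.** We first show that $\lambda$ is constant.

Under (i), $c$ is irrational. Suppose that $\phi$ has a zero of multiplicity $k$. By Lemma 4, the winding number of $B$ along a small circle around this zero is $ck$, which is not an integer. Hence $\phi$ has no zeros. Since $\phi$ has exponential type, Hadamard's factorization theorem gives $\phi(s)=e^{-\mu s}$ for some $\mu$. Thus $\lambda$ is constant.

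Under (ii), Lemma 5 shows that

$$R(s)=\frac{\partial_w\Phi(s,0)}{\phi'(s)}=\frac{\mathbb E\{e\exp(-s\lambda)\}}{\mathbb E\{\lambda\exp(-s\lambda)\}}$$

is entire. It is positive and bounded on the real axis, because $e/\lambda$ is bounded. The numerator and denominator are bounded in the right half-plane. After multiplication by $\exp(s\lambda_{\max})$, they are bounded in the left half-plane. By (F4), $R$ has exponential type 0. By the Phragmén-Lindelöf principle, such a function is constant if it is bounded on a line.

Write $R=\kappa$. Then $\partial_wZ(s,0)=-\kappa$, so that

$$B_1(s)=-\kappa s,\qquad B_2(s)=\tfrac12\kappa^2s^2+O(s^3).$$

Consequently $c\log\phi(s)=\log B(s)=-\kappa s+O(s^3)$. The coefficient of $s^2$ on the left is $c\operatorname{var}(\lambda)/2$, so $\lambda$ is constant again.

In both cases $\rho(S_n)=n/(n+\bar e/\lambda^2)$. Letting $n\to\infty$ through the lengths at which (1) holds gives $c=\mathbb Ee/\lambda^2$. At any one of these lengths, (1) is then equality in Jensen's inequality for a strictly convex function of $\bar e$. Hence $e$ is constant. ∎

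**Proof of Theorem 4.** We first show that a 2PL item can have any variance in $(0,1/4)$ and any reliability in $(0,1)$.

Fix the item mean $p\in(0,1/2)$. Each discrimination $a>0$ determines a unique difficulty with this mean, and hence a response function $T_a$. Its reliability is $\operatorname{var}(T_a)/(p(1-p))$. This tends to 0 as $a\to0$, since $|T_a'|\le1.7a/4$. It tends to 1 as $a\to\infty$, since the error variance is

$$\mathbb E\{T_a(1-T_a)\}=\frac{\mathbb E(T_a')}{1.7a}\le\frac1{1.7a\sqrt{2\pi}}.$$

It is also strictly increasing. For $a'>a$ the two response functions cross once, at some height $p_*$, and

$$\operatorname{var}(T_{a'})-\operatorname{var}(T_a)=\mathbb E\{(T_{a'}-T_a)(T_{a'}+T_a-2p_*)\}>0.$$

Thus each pair of variance and reliability determines a unique item with $p<1/2$, and its parameters depend continuously on the pair.

Choose continuous functions $\psi_1,\dots,\psi_N$, supported in $[1/3,2/3]$, such that for $n\le N$ the integral $\int\psi_i(x)\,nx^{n-1}dx$ is 1 if $i=n$ and 0 otherwise. This is possible because the monomials are linearly independent on that interval. For $\theta$ in a small closed ball $\mathcal B\subset\mathbb R^N$ around 0, the function $h_\theta=h+\sum_i\theta_i\psi_i$ has values in $(0,1)$.

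For $0<\delta<1$, index the items by a uniform variable $x\in(0,1)$. Give item $x$ the variance $\delta^{1-x}/4$ and the reliability $h_\theta(x)$. The variances are distinct, so no two items are parallel.

Consider a form with largest index $x^*$, and let $\Delta$ be the gap to the next index. The sum of the other items has true-score and observed-score standard deviations of at most $n\delta^{\Delta/2}$ times the observed-score standard deviation of item $x^*$. Since $\Delta>0$ almost surely, $\rho(S_n)\to h_\theta(x^*)$ as $\delta\to0$, uniformly in $\theta$. The density of $x^*$ is $nx^{n-1}$. By dominated convergence,

$$\bar\rho_n=\int_0^1h(x)\,nx^{n-1}dx+\theta_n+\epsilon_n(\delta,\theta)\qquad(n\le N),$$

where $\epsilon=(\epsilon_1,\dots,\epsilon_N)$ is continuous in $\theta$ and tends to 0 uniformly on $\mathcal B$.

For small $\delta$, the map $\theta\mapsto-\epsilon(\delta,\theta)$ sends $\mathcal B$ into itself. By Brouwer's theorem it has a fixed point, and the corresponding pool has the required mean reliabilities. ∎
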